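# Sharp Limits of Almost Sure Tracking under Summable Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An averaging method should remove noise and still follow a moving target. The $p$-EMA of Köhne and Schiela was designed for both tasks, and it converges almost surely when the noise has summable correlations. We determine how well any causal estimator, linear or not, can track under this hypothesis. If the target moves by $O(n^{1/2-2p})$ in step $n$, where $\frac12<p<1$, the optimal almost sure error is $n^{1/2-p}(\log n)^{1/4+o(1)}$, and $p$-EMA achieves it up to a logarithmic factor. If $p$ is only known to lie in a set $E$, the exponent $\frac14$ becomes $\frac14(1+\dim_P E)$, where $\dim_P$ is packing dimension. For strictly stationary noise it remains $\frac14$. Both statements follow from exact series criteria, and the lower bounds hold for bounded, uncorrelated noise of known law. We also show that a strongly consistent estimator can react to a jump at time $n$ within $d_n$ steps exactly when $\sum d_n^{-2}<\infty$.

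**Keywords:** exponential moving averages, almost sure rates, lower bounds, adaptive estimation, packing dimension

**MSC 2020:** 60F15, 60G10, 62L12, 62G20, 28A78

## 1. Introduction

Consider observations $\widetilde\tau_n=\tau_n+e_n$ of a deterministic target $\tau_n$, disturbed by centered noise $e_n$. Köhne and Schiela [KS25] study the recursion

$$\widehat\tau_n=(1-n^{-p})\,\widehat\tau_{n-1}+n^{-p}\,\widetilde\tau_n ,$$

which they call $p$-EMA. For a constant target and $p\in(\frac12,1]$, they prove almost sure convergence whenever the noise is bounded from below and has summable correlations. Their reason for taking $p<1$ is that the average then follows a changing target better, which they demonstrate numerically. In [KS25, Appendix A.1] they observe that the response becomes slower as time passes, and they suggest that almost sure convergence makes this unavoidable.

We ask how far this compromise can be improved by any method whatsoever. Suppose that

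$$\tau_n-\tau_{n-1}=O(n^{1/2-2p}),$$

where $p$ is known to belong to a set $E\subset(\frac12,1)$. We look for one estimator whose error is almost surely $O(n^{1/2-p}\log^\beta n)$, whichever $p\in E$ is the true one. The infimum of the possible exponents $\beta$ is as follows.

| Noise | $p$ known | $p\in E$ | $p$ unknown |
|---|---|---|---|
| summable correlations | $\frac14$ | $\frac14(1+\dim_PE)$ | $\frac12$ |
| summable correlations and strictly stationary | $\frac14$ | $\frac14$ | $\frac14$ |

The two rows correspond to the two convergence theorems in [KS25, Sections 2.1 and 2.3]. Since $p$-EMA itself achieves every $\beta>\frac32$, no estimator improves on it by a power of $n$. For known $p$, the optimum is reached by smoothing twice with a slightly smaller gain.

The mechanism is the following. Call the product of the height and the length of a pulse its area. We construct uncorrelated noise that contains pulses of area $A$ at a rate of order $A^{-2}$ per time step, and does so at many lengths simultaneously. Pulses of area about $\sqrt n$ are then present by time $n$, and an almost surely accurate estimator has to ignore them. However, an admissible target can itself form a pulse of length $n^p$ and height $n^{1/2-p}$, which has exactly this area. If $p$ is unknown, several lengths must be monitored, and each has its own supply of false pulses. Counting these lengths leads to packing dimension.

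Tracking is usually analyzed in expectation, or with high probability under light tails [BS13, CDH21]. Khodadadian [Kho26] gives finite-horizon upper and lower bounds that account for temporal correlation. For a drift of size $\delta$ per step, balancing bias and variance gives a root mean square error of order $\delta^{1/3}$. For independent bounded noise, this rate also holds almost surely, up to a logarithm. Our almost sure rate is polynomially slower: for a drift of size $1/n$, it is $n^{-1/4}$ instead of $n^{-1/3}$. The cost of not knowing $p$ also contrasts with Gaussian noise, where adaptation in the supremum norm is free [Lep91].

It is known that weak forms of independence permit large deviations. For example, the Hsu–Robbins law fails under pairwise independence [Szy93]. That example, like those in [KS25, Section 3], concerns one prescribed linear average. We are not aware of earlier almost sure lower bounds for arbitrary tracking methods that are sharp under a hypothesis on correlations alone. The form of our series criterion, and its link to packing dimension, have a precedent in the work of Khoshnevisan, Levin and Méndez-Hernández [KLM06] on exceptional times of dynamical random walks.

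Section 2 states the main theorem and constructs the estimators. Section 3 constructs the noise, and Section 4 derives the lower bounds from it. Section 5 deduces the table and determines the possible reaction times to a jump.

## 2. Almost Sure Tracking Rates

### 2.1. Attainable Rates

We write $f\lesssim g$ if $f\le Cg$ with a constant independent of the running indices, and $f\asymp g$ if also $g\lesssim f$.

**Definition 2.1.**

1. $\mathcal N$ is the class of centered, square integrable sequences $e=(e_n)_{n\ge1}$ such that $|\mathbb E e_ne_m|\le\rho(|n-m|)$ for some $\rho$ with $R:=\sum_{m\in\mathbb Z}\rho(|m|)<\infty$. Its strictly stationary members form the class $\mathcal N_{\rm st}$. A *white noise* is a centered, uncorrelated sequence with constant finite variance.
2. $\mathcal D_p$ is the set of real sequences $\tau$ with $\tau_n-\tau_{n-1}=O(n^{1/2-2p})$.
3. An *estimator* is a sequence of Borel functions $\widehat\tau_n:\mathbb R^{\mathbb N}\to\mathbb R$ such that $\widehat\tau_n(y)$ depends only on $y_1,\dots,y_n$.

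**Definition 2.2.** A *gauge* is a non-decreasing function $\psi:[1,\infty)\to[1,\infty)$ with $\psi(x^2)\lesssim\psi(x)$. It is *attainable on* $E\subset(\frac12,1)$ for a class of noises if one estimator satisfies

$$\widehat\tau_n(\tau+e)-\tau_n=O\big(n^{1/2-p}\,\psi(n)^{1/4}\big)\quad\text{almost surely}\tag{1}$$

for every $p\in E$, every $\tau\in\mathcal D_p$ and every $e$ in the class. The implied constant may be random and may depend on $p$, $\tau$ and $e$.

A gauge satisfies $\psi(2x)\lesssim\psi(x)$ and grows at most like a power of $\log x$. As in [KS25], we write $\psi\in\Psi_c$ if $\sum_n1/(n\psi(n))<\infty$, or equivalently $\sum_j1/\psi(2^j)<\infty$. For $j\geq1$, let

$$N_j(E)=\#\{\lfloor jp\rfloor:p\in E\}$$

be the number of intervals $[\frac lj,\frac{l+1}j)$ that meet $E$. Note that $N_j(E)\le2N_{j'}(E)$ for $j\le j'$.

**Theorem 2.3.** *Let $\psi$ be a gauge and let $E\subset(\frac12,1)$ be any non-empty set.*

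1. *$\psi$ is attainable on $E$ for $\mathcal N$ if and only if $E$ is a countable union of sets $E_k$ with*
$$\sum_{j=1}^\infty\frac{N_j(E_k)}{\psi(2^j)}<\infty\quad\text{for every }k.\tag{2}$$
2. *$\psi$ is attainable on $E$ for $\mathcal N_{\rm st}$ if and only if $\psi\in\Psi_c$.*

*In each part, the condition is already necessary if (1) is required only for targets tending to zero and for one bounded white noise, chosen before the estimator. In part 1 this noise depends only on $\psi$. In part 2 it is stationary and is a factor of an iid sequence, hence mixing.*

Sufficiency is proved in Section 2.3 and necessity in Section 4. Both proofs use $j(n)=\lfloor\log_2n\rfloor$ and the quantities

$$A_j=\sqrt{2^j\psi(2^j)},\qquad i_j(p)=\lfloor jp\rfloor+\big\lfloor\tfrac14\log_2\psi(2^j)\big\rfloor,\qquad\varepsilon_j(p)=A_j2^{-i_j(p)} .$$

At times of order $2^j$, the critical pulses have area $A_j$, length $2^{i_j(p)}$ and height $\varepsilon_j(p)$. With absolute constants,

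$$\varepsilon_j(p)\asymp2^{j(1/2-p)}\psi(2^j)^{1/4},\qquad\varepsilon_j(p)\,2^{-i_j(p)}\asymp2^{j(1/2-2p)}.\tag{3}$$

In particular, (1) says that the error is $O(\varepsilon_{j(n)}(p))$.

### 2.2. Smoothing Once and Twice

For gains $a=(a_n)\subset(0,1]$, define the filter $M_a$ by $(M_ay)_0=0$ and

$$(M_ay)_n=(1-a_n)(M_ay)_{n-1}+a_ny_n=\sum_{k=1}^nw_{n,k}\,y_k,\qquad w_{n,k}=a_k\prod_{s=k+1}^n(1-a_s).$$

The weights sum to at most one. Put $\bar a_n=\max_kw_{n,k}$. The filter $M_a^2$ is double exponential smoothing [Bro63]. Its advantage here is the pathwise bound in (4), which replaces a maximal inequality.

**Lemma 2.4.** *Let $e\in\mathcal N$, $u=M_ae$ and $v=M_a^2e$. Then*

$$\mathbb Eu_n^2\le R\,\bar a_n,\qquad v_n^2\le\bar a_n\sum_{k=1}^nu_k^2.\tag{4}$$

*Let $p\in(\frac12,1)$, $\tau\in\mathcal D_p$ and $\alpha=\min_{k\le n}a_k$. Then, for $r=1,2$ and a constant $C$ depending only on $\tau$ and $p$,*

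$$|(M_a^r\tau)_n-\tau_n|\le C\big(\alpha^{-1}n^{1/2-2p}+n\exp(-\alpha n/4)\big).\tag{5}$$

*Proof.* For real coefficients $c_k$, the inequality $2|c_kc_l|\le c_k^2+c_l^2$ gives

$$\mathbb E\Big(\sum_kc_ke_k\Big)^2\le R\sum_kc_k^2.\tag{6}$$

This yields the first bound in (4). The second follows from $v_n^2\le\sum_kw_{n,k}u_k^2$, which holds by Cauchy–Schwarz.

Put $\tau_0=0$, $\Delta_k=\tau_k-\tau_{k-1}$ and $z=M_a\tau-\tau$. Then $z_k=(1-a_k)(z_{k-1}-\Delta_k)$, so

$$|z_k|\le\sum_{l=1}^k(1-\alpha)^{k-l+1}|\Delta_l|\qquad(k\le n).$$

Thus $|z_k|\lesssim n$ for all $k\le n$. For $n/2<k\le n$, splitting the sum at $l=n/4$ bounds $|z_k|$ by the right-hand side of (5). This settles $r=1$. For $r=2$, write $M_a^2\tau-\tau=M_az+z$. The indices $k\le n/2$ have total weight at most $\exp(-\alpha n/2)$ in $(M_az)_n$, and (5) follows. ∎

**Proposition 2.5.** *Let $p\in(\frac12,1)$, $\tau\in\mathcal D_p$ and $e\in\mathcal N$.*

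1. *The error of $p$-EMA is almost surely $O(n^{1/2-p}\log^\beta n)$ for every $\beta>\frac32$.*
2. *If $\psi\in\Psi_c$ is a gauge and $a_n=n^{-p}\psi(n)^{-1/4}$, then $M_a^2$ satisfies (1).*

*Proof.* In both cases (5) bounds the deterministic part of the error as required. It remains to treat the noise.

Part 1 is a consequence of a classical estimate. Let $S_m=e_1+\dots+e_m$. The weights of $p$-EMA increase in $k$ up to $w_{n,n}=n^{-p}$ [KS25, Section 2.2]. By summation by parts, the filtered noise is at most $2n^{-p}\max_{m\le n}|S_m|$ in modulus. The Rademacher–Menshov inequality, in the form of [Ser70], states that $\mathbb E(S_{m+k}-S_m)^2\le Rk$ for all $m,k$ implies

$$\mathbb E\max_{m\le N}S_m^2\le RN(\log_22N)^2.$$

Its hypothesis holds by (6). Markov's inequality and the Borel–Cantelli lemma along $N=2^j$ finish the proof.

In part 2 we have $\bar a_n\le\max\{a_{\lceil n/2\rceil},\exp(-na_n/2)\}\lesssim a_n$. Splitting at $\sqrt N$ shows that $\sum_{k\le N}a_k\lesssim Na_N$. Hence (4) gives

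$$\mathbb E\max_{j(n)=j}v_n^2\lesssim2^ja_{2^j}^2\asymp\frac{\varepsilon_j(p)^2}{\psi(2^j)}.$$

Since $\psi\in\Psi_c$, the Borel–Cantelli lemma applies again. ∎

### 2.3. Selecting the Gain from the Data

For $i\ge0$, let $\widehat\tau^{(i)}$ be double smoothing with the constant gain $2^{-i}$, and let $v^{(i)}$ be the same filter applied to the noise alone. We choose among these filters by Lepski's rule [Lep91].

Fix finite sets $I_j\subset\mathbb N_0$. At time $n$, with $j=j(n)$, call $i\in I_j$ *accepted* if

$$|\widehat\tau_n^{(i)}-\widehat\tau_n^{(l)}|\le4A_j2^{-l}\qquad\text{for all }l\in I_j\text{ with }l\le i.$$

Output $\widehat\tau_n^{(i)}$ for the largest accepted $i$, and output $0$ if $I_j$ is empty.

**Lemma 2.6.** *Let $p\in(\frac12,1)$ and $\tau\in\mathcal D_p$. This estimator satisfies (1) if the following two conditions hold.*

* (i) *For every $m\ge0$, we have $i_j(p)-m\in I_j$ for all large $j$.*
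* (ii) *Almost surely, for all large $j$, we have $|v_n^{(l)}|\le A_j2^{-l}$ whenever $l\in I_j$ and $j(n)=j$.*

*Proof.* Let $j=j(n)$ and $0\le l\le i_j(p)$. Since $p<1$, the exponential term in (5) decays faster than every power of $n$, uniformly in $l$. By (3), the deterministic error of $\widehat\tau_n^{(l)}$ is therefore at most

$$C\,4^{\,l-i_j(p)}A_j2^{-l}.$$

Choose $m\geq0$ with $4^m\ge C$, and put $i^*=i_j(p)-m$. Almost surely, for large $j$,

$$|\widehat\tau_n^{(l)}-\tau_n|\le2A_j2^{-l}\qquad\text{for all }l\in I_j\text{ with }l\le i^*.$$

Hence $i^*$ is accepted, and the output differs from $\widehat\tau_n^{(i^*)}$ by at most $4A_j2^{-i^*}$. Its error is at most $6A_j2^{-i^*}=6\cdot2^m\varepsilon_j(p)$. ∎

*Proof of sufficiency in Theorem 2.3, part 1.* Passing to finite unions, assume that the sets $E_k$ increase. The set

$$I_{j,k}=\{i_j(p)-m:p\in E_k,\ 0\le m\le k\}\cap\mathbb N_0$$

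has at most $(k+1)N_j(E_k)$ elements. By (2), there is $J_k\ge k$ with $\sum_{j\ge J_k}\#I_{j,k}/\psi(2^j)\le2^{-k}$. Let $I_j$ be the union of the $I_{j,k}$ over all $k$ with $J_k\le j$. Then (i) holds for every $p\in E$, and $\sum_j\#I_j/\psi(2^j)<\infty$.

By (4), $\mathbb E\max_{j(n)=j}(v_n^{(l)})^2\le R\,2^{j+1}4^{-l}$. So the bound in (ii) fails for a given pair $(j,l)$ with probability at most $2R/\psi(2^j)$. The Borel–Cantelli lemma gives (ii). ∎

For stationary noise, each gain needs only one exceptional event for all times together. We use the maximal ergodic inequality [Kre85]: a stationary, non-negative, integrable sequence $(X_k)$ satisfies

$$\mathbb P\Big(\sup_n\frac1n\sum_{k=1}^nX_k>\lambda\Big)\le\frac{\mathbb EX_1}{\lambda}.$$

Applying it separately on each dyadic scale is a known device; see [Cun14, Proposition 4.1].

*Proof of sufficiency in Theorem 2.3, part 2.* Take $I_j=\{0,\dots,j\}$. Then (i) holds for every $p\in(\frac12,1)$.

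Extend $e$ to a stationary sequence indexed by $\mathbb Z$. For $a=2^{-l}$, the sequence $\bar u_k=a\sum_{m\ge0}(1-a)^me_{k-m}$ is stationary. It satisfies $\mathbb E\bar u_k^2\le Ra$ and $(M_ae)_k=\bar u_k-(1-a)^k\bar u_0$. By (4),

$$Y_l:=\sup_n\frac{4^l(v_n^{(l)})^2}{n}\le2^{l+1}\Big(\bar u_0^2+\sup_n\frac1n\sum_{k=1}^n\bar u_k^2\Big).$$

Hence $\mathbb P(Y_l>\lambda)\le8R/\lambda$. Almost surely, all $Y_l$ are finite and, since $\psi\in\Psi_c$, all but finitely many satisfy $Y_l\le\psi(2^l)/2$. As $\psi$ increases to infinity, it follows that $\max_{l\le j}Y_l\le\psi(2^j)/2$ for large $j$. This implies (ii). ∎

## 3. White Noise with Hidden Pulses

### 3.1. Pulse Shapes

We use two profiles $\varphi:\mathbb R\to[-1,1]$, both vanishing outside $(0,4)$.

* The *step profile* is $\frac12(\mathbf 1_{(0,1]}-\mathbf 1_{(1,2]})$.
* The *Lipschitz profile* is continuous, is affine between consecutive integers, and has the values
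$$\varphi(1)=\frac{1+\sqrt2}4,\qquad\varphi(2)=-\frac12,\qquad\varphi(3)=\frac{1-\sqrt2}4.$$
Its Lipschitz constant is less than $2$, and $\varphi(1)>\frac12$.

These values make the correlations from different scales cancel exactly. The telescoping argument behind this comes from the theory of tight spline frames [RS97].

**Lemma 3.1.** *For both profiles and all $n,m\in\mathbb Z$,*

$$\sum_{i=0}^\infty4^{-i}\sum_{t\in\mathbb Z}\varphi\Big(\frac{n-t}{2^i}\Big)\varphi\Big(\frac{m-t}{2^i}\Big)=\mathbf 1_{\{n=m\}}.$$

*Proof.* Let $g_i(n)=2^{-i}\varphi(2^{-i}n)$, with Fourier series $\widehat g_i$, and put

$$F_i(\theta)=\Big(\frac{\sin(2^{i-1}\theta)}{2^i\sin(\theta/2)}\Big)^2 .$$

Then $F_0=1$, $F_{i+1}=F_i\cos^2(2^{i-1}\theta)$, and $F_i\to0$ almost everywhere. The function $F_i$ is the squared modulus of the Fourier series of $2^{-i}\mathbf 1_{\{1,\dots,2^i\}}$. It is also the Fourier series of the tent $T_i(n)=2^{-i}(1-2^{-i}|n|)_+$.

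For the step profile, this gives $|\widehat g_i|^2=F_i\sin^2(2^{i-1}\theta)=F_i-F_{i+1}$.

For the Lipschitz profile, $g_i=\sum_{k=1}^3\varphi(k)\,T_i(\cdot-k2^i)$, and

$$\Big|\sum_{k=1}^3\varphi(k)\exp(\mathrm ikx)\Big|^2=\frac{5-4\cos x-\cos2x}8=1-\cos^4\frac x2 .$$

Therefore $|\widehat g_i|^2=F_i^2-F_{i+1}^2$.

In both cases the partial sums of $\sum_i|\widehat g_i|^2$ increase to $1$ almost everywhere. Taking Fourier coefficients proves the claim. ∎

**Definition 3.2.** A *site* is a pair $(i,t)\in\mathbb N_0\times\mathbb Z$. For a fixed profile, the *pulse* $b=(i,t,h)$ of height $h>0$ at this site is the sequence $b_n=h\,\varphi(2^{-i}(n-t))$, $n\geq1$. Its *weight* is $q(b)=(2^ih)^{-2}$.

### 3.2. Construction of the Noise

In the next proposition, $D$ should be read as the set of data on which some test raises an alarm. If false alarms are unlikely, then the pulses that the test detects have finite total weight.

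**Proposition 3.3.** *Fix one of the two profiles. Let $\mathcal B_1,\mathcal B_2,\dots$ be families of pulses. Assume that each family has at most one pulse per site, and that all its pulses satisfy $h\ge2^{-i/2}$. Then there is a white noise $e$ with the following properties.*

1. *If $D\subset\mathbb R^{\mathbb N}$ is Borel and $\mathbb P(e\in D)\le\frac1{20}$, then, for every $K$,*
$$\sum_{b\in\mathcal B_K:\ \mathbb P(e+b\in D)\ge1/2}q(b)\le2^{K+9}.\tag{7}$$
2. *$|e_n|\le7+\sum_iH_i(n)$, where $H_i(n)$ is the supremum of $h$ over the pulses $(i,t,h)\in\bigcup_K\mathcal B_K$ with $0<n-t<2^{i+2}$, and $\sup\emptyset=0$.*
3. *If every $\mathcal B_K$ is invariant under shifts of $t$, then $e$ is stationary and is a factor of an iid sequence.*

*Proof.* We place pulses at random and delete those that overlap within a scale, as in Matérn's hard-core process [Mat60].

*Construction.* Call two different sites $(i,t)$ and $(i,t')$ *neighbors* if $|t-t'|<2^{i+2}$. To each site $s=(i,t)$ attach:

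* an indicator that declares $s$ *active* with probability $2^{-i-5}$;
* a fair sign $\xi_s$;
* a label $\kappa_s\in\mathbb N_0$, whose law is given below.

All these variables are independent. A site and its neighbors number fewer than $2^{i+3}$, so with probability at least $\frac34$ none of them is active. In particular, the probability $\omega_i$ that no neighbor of $s$ is active lies in $[\frac34,1]$.

The label determines a magnitude $Z_s$. If $\mathcal B_K$ contains a pulse $(i,t,h)$, let

$$\mathbb P(\kappa_s=K)=2^{-K-1}\,2^{-i}h^{-2},\qquad Z_s=h\ \text{ on }\{\kappa_s=K\}.$$

Other positive labels have probability zero. The positive labels have total probability at most $\frac12$, and they contribute at most $2^{-i-1}$ to $\mathbb EZ_s^2$. On $\{\kappa_s=0\}$, let $Z_s$ be the positive constant that makes $\mathbb EZ_s^2=2^{-i}/\omega_i$. This constant is at most $2\cdot2^{-i/2}$. Define

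$$C_s=\xi_sZ_s\,\mathbf 1\{s\text{ is active and no neighbor of }s\text{ is active}\},$$

$$e_n=\sum_{i=0}^\infty\sum_{t\in\mathbb Z}C_{(i,t)}\,\varphi\big(2^{-i}(n-t)\big).\tag{8}$$

*Whiteness and properties 2 and 3.* Because of the signs, the $C_s$ are centered and orthogonal. Moreover, $\mathbb EC_{(i,t)}^2=4^{-i}/32$. The inner sum in (8) has second moment at most $2^{-i}$, so the series converges almost surely and in $L_2$. Lemma 3.1 gives $\mathbb Ee_ne_m=\frac1{32}\mathbf 1_{\{n=m\}}$.

Each inner sum has at most one non-zero term, and $\sum_i2\cdot2^{-i/2}<7$. This proves property 2. For shift-invariant families, the variables attached to the sites $(i,t)$, $i\geq0$, form an iid sequence in $t$, and (8) commutes with the shift. This proves property 3.

*Property 1.* Fix $K$. For $b\in\mathcal B_K$ at the site $s$, let $G_b$ be the event that $s$ is active, $\xi_s=1$ and $\kappa_s=K$. These events are independent, and

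$$\mathbb P(G_b)=2^{-K-7}q(b).$$

Overwrite the three variables at $s$ so that $G_b$ occurs, and let $e'$ be the resulting sequence (8). Then $e'$ has the conditional law of $e$ given $G_b$. If neither $s$ nor any of its neighbors was active before, the overwriting changes $C_s$ from $0$ to $h$ and leaves every other coefficient unchanged. Thus $\mathbb P(e'=e+b)\ge\frac34$. Every pulse counted in (7) therefore satisfies

$$\mathbb P(e\in D\mid G_b)\ge\tfrac12-\tfrac14=\tfrac14.$$

Take finitely many such pulses, let $X=\sum_b\mathbf 1_{G_b}$, and put $\lambda=\mathbb EX$. By Cauchy–Schwarz,

$$\frac\lambda4\le\mathbb E\big[X\mathbf 1_{\{e\in D\}}\big]\le\sqrt{\frac{\lambda^2+\lambda}{20}} .$$

Hence $\lambda\le4$, which proves (7). ∎

## 4. On the Necessity of the Conditions

We use the Lipschitz profile. For $j\ge1$, let $\mathcal T_j$ be the set of the $2^{j-1}$ integers in $[2^j,\frac32\,2^j)$. The targets will be assembled from the pulses

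$$b(K,p,j,t)=\big(i_j(p)+K,\ t,\ 2^K\varepsilon_j(p)\big).$$

Increasing $K$ makes such a pulse higher without making it steeper. We record three facts, valid for $p\in(\frac12,1)$.

* (a) The weight of $b(K,p,j,t)$ is $16^{-K}/(2^j\psi(2^j))$.
* (b) By (3), its increments are at most $C\,2^{j(1/2-2p)}$ in modulus, with an absolute constant $C$.
* (c) Fix $K$ and $p$. For all large $j$, its scale $i$ and height $h$ satisfy $2^{i+2}\le2^{j-1}$ and
$$2^{-i/2}\le h\le(i+1)^{-2}.\tag{9}$$

Fact (c) holds because $i=pj+o(j)$ and $\log_2h=(\frac12-p)j+o(j)$.

**Proposition 4.1.** *Let $\emptyset\neq E\subset(\frac12,1)$, and let $e$ be given by Proposition 3.3. Assume that, for every $p\in E$ and every $K$,*

$$b(K,p,j,t)\in\mathcal B_K\quad\text{for all large even }j\text{ and all }t\in\mathcal T_j.\tag{10}$$

*Suppose that an estimator satisfies (1) for this noise, for all $p\in E$, and for all $\tau\in\mathcal D_p$ tending to zero. Then $E$ is a countable union of sets satisfying (2).*

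*Proof.* The set $E$ is a countable union of sets $E\cap(\frac12,p^*]$ with $p^*\in E$. We may therefore assume that $E$ has a largest element $p^*$. Then $\varepsilon_j(p^*)\le\varepsilon_j(p)$ for all $p\in E$.

We first turn the estimator into countably many tests. We then show that each test serves only a small set of exponents, and finally that these sets cover $E$.

*Step 1: The tests.* Let $\Sigma$ be the countable set of finite sums of pulses from $\bigcup_K\mathcal B_K$, including the empty sum. Each $\sigma\in\Sigma$ is eventually zero, so it belongs to $\mathcal D_{p^*}$. By (1),

$$\sup_n\frac{|\widehat\tau_n(\sigma+e)|}{\varepsilon_{j(n)}(p^*)}<\infty\quad\text{almost surely}.$$

Hence there is an integer $K(\sigma)\ge1$ such that the set

$$D_\sigma=\big\{y:\ |\widehat\tau_n(\sigma+y)|>2^{K(\sigma)-2}\,\varepsilon_{j(n)}(p^*)\text{ for some }n\big\}$$

satisfies $\mathbb P(e\in D_\sigma)\le\frac1{20}$. We also take $K(\sigma)$ larger than every $n$ with $\sigma_n\ne0$. Call a pulse $b$ *detected after $\sigma$* if $\mathbb P(e+b\in D_\sigma)\ge\frac12$.

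*Step 2: Each test serves few exponents.* For $\sigma\in\Sigma$ and $J\ge1$, let $E_{\sigma,J}$ be the set of $p\in E$ with the following property: for all even $j\ge J$ and all $t\in\mathcal T_j$, the pulse $b(K(\sigma),p,j,t)$ belongs to $\mathcal B_{K(\sigma)}$ and is detected after $\sigma$.

As $p$ runs through $E_{\sigma,J}$, the scale $i_j(p)$ takes exactly $N_j(E_{\sigma,J})$ values. Each even $j\geq J$ thus contributes $2^{j-1}N_j(E_{\sigma,J})$ detected pulses, and all these pulses have different sites. By (a) and (7),

$$\sum_{j\ge J,\ j\text{ even}}\frac{N_j(E_{\sigma,J})}{\psi(2^j)}<\infty .$$

Since $N_j\le2N_{j+1}$ and $\psi(2^{j+1})\lesssim\psi(2^j)$, the sum over odd $j$ converges too. So each of the countably many sets $E_{\sigma,J}$ satisfies (2).

*Step 3: These sets cover $E$.* Suppose that $p\in E$ belongs to none of them. By (10), for every $\sigma\in\Sigma$ there are arbitrarily large even $j$, and times $t\in\mathcal T_j$, such that $b(K(\sigma),p,j,t)$ belongs to $\mathcal B_{K(\sigma)}$ but is not detected after $\sigma$.

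Start with $\sigma^0=0$. Given $\sigma^{r-1}$, put $K_r=K(\sigma^{r-1})$ and choose such an undetected pulse

$$b^r=b(K_r,p,j_r,t_r)=:(l_r,t_r,h_r).$$

Take $j_r$ larger than all earlier choices, and so large that (c) holds and $h_r\le1/r$. Put $\sigma^r=\sigma^{r-1}+b^r$. The pulse $b^r$ and its increments are supported in $[2^{j_r},2^{j_r+1})$, and $K_r\to\infty$ by the choice of $K(\sigma)$.

By (b), the target $\tau=\sum_rb^r$ belongs to $\mathcal D_p$. It also tends to zero. At time $n_r=t_r+2^{l_r}$ we have $\tau_{n_r}=\varphi(1)h_r>h_r/2$.

Up to time $n_r$, the target agrees with $\sigma^{r-1}+b^r$. Since $b^r$ is not detected after $\sigma^{r-1}$, with probability greater than $\frac12$ we have

$$|\widehat\tau_{n_r}(\tau+e)|\le2^{K_r-2}\varepsilon_{j_r}(p^*)\le h_r/4.$$

On this event the error at time $n_r$ exceeds $h_r/4=2^{K_r-2}\varepsilon_{j_r}(p)$. Therefore

$$\mathbb P\Big(\sup_n\frac{|\widehat\tau_n(\tau+e)-\tau_n|}{\varepsilon_{j(n)}(p)}>2^{K_r-2}\Big)>\frac12\qquad\text{for every }r.$$

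As $K_r\to\infty$, this contradicts (1). ∎

*Proof of necessity in Theorem 2.3.* For part 1, let $\mathcal B_K$ consist of the pulses

$$(i,\ t,\ 4^KA_j2^{-i}),\qquad j\ge1,\quad t\in\mathcal T_j,\quad i\ge0,$$

that satisfy (9). These families depend only on $\psi$, and each has at most one pulse per site. By (c), condition (10) holds for every $p\in(\frac12,1)$. Proposition 4.1 now gives (2).

For part 2, fix one $p\in E$. Let $\mathcal B_K$ consist of the pulses $b(K,p,j,t)$, with $j\ge2$ even and $t\in\mathbb Z$ arbitrary, that satisfy (9). Since $p>\frac12$, we have $i_{j+2}(p)>i_j(p)$, so there is again at most one pulse per site. The families are shift-invariant, so the noise is a stationary factor of an iid sequence. Proposition 4.1, applied to $\{p\}$, gives $\sum_j1/\psi(2^j)<\infty$.

In both cases (9) implies $|e_n|\le7+\sum_i(i+1)^{-2}<9$. ∎

## 5. Implications for the Choice of $p$

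### 5.1. The Cost of Not Knowing $p$

The upper box dimension of a non-empty set $F\subset(\frac12,1)$ is $\limsup_j\log N_j(F)/\log j$. The packing dimension $\dim_PE$ is the infimum of all $s$ such that $E$ is a countable union of sets of upper box dimension at most $s$ [Mat95, Chapter 5].

**Corollary 5.1.** *Let $\emptyset\ne E\subset(\frac12,1)$. Consider the numbers $\beta\ge0$ for which one estimator has almost sure error $O(n^{1/2-p}\log^\beta n)$ for all $p\in E$, all $\tau\in\mathcal D_p$ and all noises in a given class. Their infimum is*

$$\frac{1+\dim_PE}4\ \text{ for the class }\mathcal N,\qquad\frac14\ \text{ for the class }\mathcal N_{\rm st}.$$

*Proof.* Apply Theorem 2.3 with $\psi(x)=(1+\log x)^{4\beta}$. The stationary case is immediate. The remaining calculation parallels [KLM06, Proposition 2.9].

If $\dim_PE<s<4\beta-1$, then $E$ is a countable union of sets with $N_j(E_k)=O(j^s)$, and (2) holds. Conversely, (2) implies

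$$j^{1-4\beta}N_j(E_k)\lesssim\sum_{l=j}^{2j-1}\frac{N_l(E_k)}{l^{4\beta}}\lesssim1 .$$

So every non-empty $E_k$ has upper box dimension at most $4\beta-1$. ∎

For example, if $E$ is a scaled copy of the middle-third Cantor set, the critical exponent for $\mathcal N$ is $\frac14(1+\log2/\log3)$. The noise responsible for this loss is white. Stationarity of the first two moments therefore does not remove the loss, whereas strict stationarity does.

### 5.2. Reaction to a Jump

We now return to the question in [KS25, Appendix A.1]. Lower bounds on detection delay are classically obtained by comparing a change with a false alarm [Lai98]. Here Proposition 3.3 supplies the comparison.

**Definition 5.2.** Let $e$ be a noise, and let $(d_n)$ be a non-decreasing sequence of positive integers.

1. An estimator is *strongly consistent* if $\widehat\tau_n(\eta+e)\to\eta$ almost surely for every constant $\eta$.
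2. It *reacts within* $(d_n)$ if, for all $\eta,h\in\mathbb R$ and the targets $\tau^\nu_n=\eta+h\mathbf 1_{\{n>\nu\}}$,
$$\widehat\tau_{\nu+d_\nu}(\tau^\nu+e)\to\eta+h\quad\text{in probability as }\nu\to\infty.$$

**Theorem 5.3.** *If $\sum_nd_n^{-2}<\infty$, then one estimator has both properties for every $e\in\mathcal N$. If $\sum_nd_n^{-2}=\infty$, then there is a bounded white noise for which no estimator has both properties. In that case there is also a stationary, mixing white noise for which no estimator has both.*

*Proof.* Suppose that the series converges. Choose $t_0$ with $d_{t_0}\ge2$, and define

$$t_1=t_0+1,\qquad x_k=d_{t_k},\qquad t_{k+1}=t_k+\lfloor x_{k-1}/2\rfloor .$$

Output the mean of the observations in the last completed block $(t_k,t_{k+1}]$, and output $0$ before the first block is complete.

Since $t_k-t_{k-1}\ge x_{k-2}/3$, we have $\sum_{k\ge2}x_{k-2}/x_k^2\le3\sum_nd_n^{-2}$. The inequality of arithmetic and geometric means gives

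$$\frac1{x_k}\le\frac{x_{k-2}}{x_k^2}+\Big(\frac1{x_{k-2}}-\frac1{x_k}\Big),$$

so $\sum_k1/x_k<\infty$. By (6), the block means of the noise have summable second moments, and hence tend to zero almost surely. This proves strong consistency.

If $t_{k-1}\le\nu<t_k$ with $k\ge2$, then $t_{k+1}\le t_{k-1}+x_{k-1}\le\nu+d_\nu$. The block used at time $\nu+d_\nu$ thus lies entirely after the jump, so the estimator reacts within $(d_n)$.

Now suppose that the series diverges. Use the step profile, put $i(t)=\lceil\log_2d_t\rceil$, and let

$$\mathcal B_1=\big\{(i(t),t,2):\ t\ge1,\ i(t+2^{i(t)+2})=i(t)\big\}.$$

Leave the other families empty. By monotonicity, $H_i(n)=0$ unless $i=i(n)$, so Proposition 3.3 gives a white noise with $|e_n|\le9$.

The pulse $(i(t),t,2)$ has weight $4^{-i(t)-1}\ge d_t^{-2}/16$. For each $i$, the side condition excludes at most $2^{i+2}$ times $t$ with $i(t)=i$. The excluded pulses have finite total weight, so $\sum_{b\in\mathcal B_1}q(b)=\infty$.

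Assume that an estimator has both properties. By strong consistency, there is an $m$ for which

$$D=\{y:\widehat\tau_n(y)>\tfrac12\text{ for some }n\ge m\}$$

satisfies $\mathbb P(e\in D)\le\frac1{20}$. The pulse $b=(i(t),t,2)$ agrees with the unit jump $\mathbf 1_{\{n>t\}}$ up to time $t+d_t$. The reaction property gives $\mathbb P(e+b\in D)\ge\frac12$ for all large $t$, which contradicts (7).

To obtain a stationary, mixing noise, enlarge $\mathcal B_1$ to the family of all pulses of height $2$ and repeat the last paragraph. ∎

At time $\nu+d$, $p$-EMA assigns weight at most $\exp(-d(\nu+d)^{-p})$ to the observations up to time $\nu$. For $\frac12<p<1$ it therefore reacts whenever $d_n/n^p\to\infty$. The admissible values of $p$ thus yield every delay $n^s$ with $s>\frac12$. By Theorem 5.3, no estimator with the same convergence guarantee can always react within a delay of order $\sqrt{n\log n}$.

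**Remark 5.4.** The two noises in Theorem 5.3 cannot in general be replaced by one that is both bounded and mixing. Let $e$ be bounded, stationary and ergodic. Take the mean of the first $\lceil n/2\rceil$ observations, and add the changes of the running maximum and the running minimum between times $\lceil n/2\rceil$ and $n$. The running extremes of $e$ converge to the essential bounds of $e_1$. This estimator is therefore strongly consistent, and it reacts within any $(d_n)$ with $d_n\to\infty$ and $d_n\le n$. For drifting targets, by contrast, the lower bound in Theorem 2.3 holds even for bounded, mixing noise.

## 6. Conclusion

Under summable correlations, each $p\in(\frac12,1)$ corresponds to a speed of drift for which $p$-EMA is optimal among all causal estimators, up to a logarithmic factor. Smoothing twice attains every attainable gauge when $p$ is known. When $p$ is unknown, the additional loss is determined by the packing dimension of its possible values, and it disappears under strict stationarity.

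We have not determined the exact logarithmic factor for $p$-EMA itself. The lower bounds also leave room for better tracking of particular processes, such as smooth observables along trajectories of stochastic gradient descent. Such an improvement must use more than boundedness and decay of correlations, since the noises in Theorem 2.3 are bounded and uncorrelated.
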